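# Limits of Subspace Diagonal Preconditioning with Few Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Qu, Udell and Ye approximate the optimal diagonal preconditioner of an $n\times n$ positive definite matrix by optimizing over a $k$-dimensional subspace of diagonals. We study how good this subspace can be when it is built from the diagonal of the matrix and a limited number of matrix-vector products, and optimizing within it is free. Let $\kappa^\star$ be the optimal condition number, and let $C\le\bar\kappa\le n^{1/50}$ and $k\le cn$ for universal constants $c,C$. Every randomized procedure limited to $10^{-5}\sqrt{\bar\kappa}\log n$ rounds of $n^{1/50}$ products misses the optimum by a factor $\Omega(\min\{\bar\kappa,n/k\})$ on some matrix with $\kappa^\star\le\bar\kappa$. Conversely, $O(\log^4n)$ products suffice to build a subspace that is within a factor $O(\min\{\kappa^\star,n/k+\log n\})$ with high probability. The bounds match when also $\bar\kappa\ge C\log^4n$ and $k\le n/\log n$.

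## 1 Introduction

A positive vector $d$, with diagonal matrix $D$, preconditions a positive definite matrix $M$ to condition number
$$\kappa(M,d):=\kappa(D^{-1/2}MD^{-1/2}).$$
The minimum $\kappa^\star$ over all $d$ can be found by semidefinite programming [17], at a cost that is prohibitive for large $n$. Gao, Qu, Udell and Ye [9] therefore restrict $d$ to a subspace $\mathcal S$ of dimension $k$ and compute
$$\kappa_{\mathcal S}:=\inf\{\kappa(M,d):\ d\in\mathcal S,\ d>0\}.\tag{S}$$
Their bases come from heuristics, random sampling or column generation. Their aim is a constant approximation ratio $\kappa_{\mathcal S}/\kappa^\star$, and their experiments show useful improvements with $k=O(1)$.

Little is known about this ratio. The Jacobi preconditioner has ratio at most $n$ [22]. It also has ratio at most $\kappa^\star$, which is tight for Jacobi [12]. The guarantees for random bases in [9, Lemmas 3.1 and 3.2] contain a factor $\|d^\star\|/\lambda_{\min}(M)$. In their normalization this factor is at least $\sqrt n/\kappa^\star$, so for large $n$ those lemmas give no information when $k<n$. Jambulapati et al. [12] reach a constant ratio with $\tilde O((\kappa^\star)^{1.5})$ products. Other approaches include multidimensional backtracking [14] and subgradient methods [10].

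Lower bounds on matrix-vector products are known for eigenvector computation, linear systems and related tasks [1, 3, 5, 7, 19, 20]. The closest to ours is that of Simchowitz, El Alaoui and Recht [20]. They show that finding a planted eigenvector takes $\Omega(\log n/\sqrt{\mathrm{gap}})$ products, and they also treat batched queries. These works hide a uniformly random direction, which favors no coordinates and hence no diagonal scaling. None of them concerns a procedure that may return a whole subspace of preconditioners. This leaves the following question.

> *If the basis must be cheap to build, what ratio can $k$ dimensions guarantee?*

### 1.1 Contributions

We consider matrices with $\kappa^\star\le\bar\kappa$. The procedure that builds the basis knows the exact diagonal of $M$, and (S) is solved for it at no cost.

1. *Bases chosen without products.* If $C\le\bar\kappa\le n$ and $k\le cn$, the worst-case value of $\kappa_{\mathcal S}$ is $\Omega(\bar\kappa^2)$ (Theorem 3.1). This covers the random subspaces of [9], even when they are rescaled by the Jacobi preconditioner.

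2. *Bases chosen with products.* If $C\le\bar\kappa\le n^{1/50}$ and $k\le cn$, then $10^{-5}\sqrt{\bar\kappa}\log n$ rounds of $n^{1/50}$ parallel products leave a worst-case ratio $\Omega(\min\{\bar\kappa,n/k\})$ (Theorem 3.2). Within this budget, a constant ratio needs $k=\Omega(n)$, and $n/\bar\kappa$ dimensions improve on Jacobi's guarantee by at most a constant factor. The round limit has the order of the usual iteration bound for conjugate gradients at accuracy $1/n$ when the optimal preconditioner is already known.

3. *A matching basis.* With $O(\log^4n)$ products we build a subspace that, with high probability, has ratio $O(\min\{\kappa^\star,n/k+\log n\})$ (Theorem 5.1). For $C\log^4n\le\bar\kappa\le n^{1/50}$ and $k\le n/\log n$, the best ratio within the budget above is therefore $\Theta(\min\{\bar\kappa,n/k\})$.

The hard matrices are dense, and the lower bounds do not cover methods that read all entries of $M$.

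**Structure of the paper.** Section 2 defines the model. Section 3 states the lower bounds and constructs the hard matrices. Section 4 proves that matrix-vector products do not reveal the planted structure. Section 5 gives the matching basis. The appendix contains auxiliary results and two deferred proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1_B$ for the indicator vector of $B\subseteq[n]$, and $\circ$ for the entrywise product. A capital $D$ is the diagonal matrix of the vector $d$. The letters $c$ and $C$ denote small and large universal constants. We scale the optimal preconditioner so that $M\preceq D^\star\preceq\kappa^\star M$, and we set $\inf\varnothing=\infty$ in (S).

With $m_i=M^{1/2}e_i$, we have
$$M\preceq\lambda D\iff D^{-1}\preceq\lambda M^{-1}\iff\sum_i m_im_i^\top/d_i\preceq\lambda I.\tag{1}$$
Taking diagonals gives $M_{ii}\le d_i^\star\le\kappa^\star M_{ii}$. Also $M\preceq nD$ for $d=\operatorname{diag}(M)$. Together these give the Jacobi bounds of [12, 22]:
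$$\kappa(M,\operatorname{diag}(M))\le\kappa^\star\min\{\kappa^\star,n\}.\tag{2}$$

**Definition 2.1.** A *basis procedure* receives $\operatorname{diag}(M)$ and works in rounds. In each round it submits a batch of vectors and receives their exact products with $M$. It finally returns a subspace $\mathcal S\subseteq\mathbb R^n$ of dimension at most $k$. Its choices are arbitrary measurable functions of a random seed and of everything received earlier.

The model contains matrix-free equilibration [8]. It also contains the column generation method of [9] when its eigenvectors are computed by Lanczos iterations.

## 3 Lower bounds for preconditioning in a subspace

Both lower bounds plant a random set $J$ of coordinates on which every good preconditioner must be unusually small. For $d\in\mathbb R^n$, let $\tau(d)$ be its $\lceil n/32\rceil$-th smallest entry and put $L(d)=\{i:d_i<\tau(d)\}$. Then $|L(d)|<n/32$, and at least $n/32$ entries of $d$ are at most $\tau(d)$. We say that $\mathcal S$ *$\rho$-locates* $J$ if
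$$|L(d)\cap J|>\frac n{2\rho}\quad\text{for some }d\in\mathcal S.$$

**Lemma 3.1.** *Let $\rho\ge8$ and $1\le k\le n/(2000\rho)$. Let $J$ contain the indices of $[n]$ independently, each with probability at most $2/\rho$. A fixed subspace of dimension at most $k$ $\rho$-locates $J$ with probability at most $2e^{-n/(72\rho)}$.*

The proof, in Appendix B, is the double sampling argument for $\varepsilon$-nets [11].

### 3.1 Subspaces chosen without products

**Theorem 3.1.** *Let $C\le\bar\kappa\le n$ and $1\le k\le cn$. For every basis procedure that uses no products, there is a positive definite matrix with unit diagonal and $\kappa^\star\le\bar\kappa$ on which $\kappa_{\mathcal S}\ge c\bar\kappa^2$ with probability at least $1-1/n$.*

*Proof.* Put $K=\bar\kappa/4$, and include each index in $J$ independently with probability $1/100$. Except with probability $e^{-\Omega(n)}$, the size $s=|J|$ lies in $[n/125,n/80]$. Let $M$ be block diagonal, with blocks
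$$\frac{I-(1-1/K)\mathbf 1\mathbf 1^\top/s}{1-(1-1/K)/s}\ \text{ on }J,\qquad\Big(1-\frac Kn\Big)I+\frac Kn\mathbf 1\mathbf 1^\top\ \text{ on }J^c.$$
The diagonal is $\mathbf 1$. Each block has condition number at most $2K$, so scaling the blocks separately gives $\kappa^\star\le\bar\kappa$.

The output $\mathcal S$ is independent of $J$. By Lemma 3.1, it $100$-locates $J$ with probability $e^{-\Omega(n)}$. Suppose it does not, and take a positive $d\in\mathcal S$ with $\tau=\tau(d)$. At least $n/64$ indices outside $J$ have $d_i\le\tau$, and at least $3s/8$ indices in $J$ have $d_i\ge\tau$. The extreme eigenvalues of $D^{-1/2}MD^{-1/2}$ therefore satisfy
$$\lambda_{\max}\ge\frac Kn\sum_{i\notin J}\frac1{d_i}\ge\frac K{64\tau},\qquad\lambda_{\min}\le\frac{\mathbf 1_J^\top M\mathbf 1_J}{\sum_{i\in J}d_i}\le\frac6{K\tau}.$$
Hence $\kappa_{\mathcal S}\ge K^2/384$. Averaging over $J$ yields a fixed matrix. ∎

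### 3.2 Subspaces chosen with products

A few products reveal $J$ in the preceding example. Our main result uses a matrix in which $J$ stays hidden.

**Theorem 3.2.** *Let $C\le\bar\kappa\le n^{1/50}$ and $1\le k\le cn$. Consider a basis procedure that uses at most $10^{-5}\sqrt{\bar\kappa}\log n$ rounds, each with at most $n^{1/50}$ products. There is a positive definite matrix with unit diagonal and $\kappa^\star\le\bar\kappa$ on which, with probability at least $1-1/n$,*
$$\kappa_{\mathcal S}\ge c\,\bar\kappa\min\{\bar\kappa,\ n/k\}.$$

**The hard matrix.** Set
$$K=\frac{\bar\kappa}{100},\quad\rho=\min\Big\{K,\frac n{2000k}\Big\},\quad T=\lfloor10^{-5}\sqrt{\bar\kappa}\log n\rfloor,\quad\theta=1-\frac2\rho,\quad\sigma=\sqrt{\rho/n}.$$
By the choice of $c$ and $C$, we may assume that $\rho$, $T$ and $n$ exceed any fixed constant. Let $\ell=\lfloor n/(\rho(T+1))\rfloor$ and $r=\ell(T+1)$, so that $n/(2\rho)\le r\le n/\rho$. Let $\Lambda$ be the $r\times r$ diagonal matrix that contains $\ell$ copies of each Chebyshev point
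$$\lambda_l=\frac{K+1}2+\frac{K-1}2\cos\frac{l\pi}T\in[1,K],\qquad l=0,\dots,T.$$
Draw the following independently:

- $G\in\mathbb R^{r\times n}$, with independent $\mathcal N(0,1/n)$ entries;
- $u\in\mathbb R^n$, with independent entries equal to $\pm\sigma$ with probability $1/(2\rho)$ each, and to $0$ otherwise;
- $\gamma\sim\mathcal N(0,I_n)$.

Let $J$ be the support of $u$, and define
$$w=u+n^{-4}\gamma,\qquad N=I-\theta ww^\top+G^\top\Lambda G.$$
The rank-one term creates a small eigenvalue whose eigenvector lives mostly on $J$. The last term has low rank and large norm, and it slows down the search for that eigenvector. The tiny perturbation in $w$ prevents exact arithmetic from decoding $u$.

It remains to make the diagonal uninformative. Split $[n]$ into $m=\lceil K^4\rceil$ fixed groups of size at most $2n/m$, with coordinate projections $P_1,\dots,P_m$. With $\mu=1+\operatorname{tr}(\Lambda)/n$, let
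$$M=I+\frac1\mu\sum_{g\ne g'}P_gNP_{g'}.\tag{3}$$

**Lemma 3.2.** *With probability $1-O(n^{-2})$, the matrix $M$ is positive definite, $\kappa^\star\le\bar\kappa$, and every $d>0$ with $|L(d)\cap J|\le n/(2\rho)$ satisfies $\kappa(M,d)\ge K\rho/40000$.*

**Lemma 3.3.** *A deterministic basis procedure within the budget of Theorem 3.2 returns a subspace that $\rho$-locates $J$ with probability $O(n^{-2})$.*

Lemma 3.2 is proved in Appendix B, and Lemma 3.3 in Section 4.

*Proof of Theorem 3.2.* Apply Lemma 3.3 for each value of the seed, and condition on the event of Lemma 3.2. Then $\kappa_{\mathcal S}\ge K\rho/40000$ except with probability $O(n^{-2})\le1/n$. Averaging over $M$ yields a fixed matrix. ∎

## 4 Hiding the support from matrix-vector products

Fix a deterministic procedure. By (3), the diagonal of $M$ is $\mathbf 1$ and
$$Mv=v+\mu^{-1}\sum_g(I-P_g)NP_gv.$$
We may therefore give the procedure access to $N$ instead, for $T$ rounds of $b=m\lfloor n^{1/50}\rfloor$ products. After orthogonalizing and padding, we may assume that the query matrices $V_1,\dots,V_T\in\mathbb R^{n\times b}$ together have orthonormal columns. We extend the procedure, keeping this property, to answers that no matrix could produce. With $q=bT$, the parameters satisfy
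$$\rho\le n^{0.02},\qquad T\le n^{0.02},\qquad q\le n^{1/8},\qquad\ell\ge n^{0.9}.\tag{4}$$

The proof has three steps. We first show that the answers amount to noisy observations of $w$ with adaptively chosen strengths. We then bound those strengths by polynomial extrapolation. Finally, we show that observations this weak leave $J$ almost as random as before.

The first step uses the Gaussian conditioning technique known from message passing [2], and the third resembles the posterior analysis of first-order methods in [4]. Reducing adaptive queries to polynomials is the idea behind [1, 5, 7, 19]. Their reductions rely on orthogonal invariance, which our sparse spike lacks, so we argue directly.

### 4.1 A Gaussian description of the interaction

A *record* is a sequence $(a_j,\Xi_j,Y_j)_{j\le T}$ with $a_j\in\mathbb R^b$, $\Xi_j\in\mathbb R^{r\times b}$ and $Y_j\in\mathbb R^{n\times b}$. A record drives the procedure as follows. In round $j$, the earlier answers determine $V_j$. Put
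$$E_{ij}=Y_i^\top V_j-\beta_ia_j^\top-X_i^\top\Xi_j\quad(i<j),\qquad Z_j=\Xi_j+\sum_{i<j}X_iE_{ij}.\tag{5}$$
Gram–Schmidt orthogonalization of $\Lambda Z_j$ against $X_1,\dots,X_{j-1}$ defines $X_j\in\mathbb R^{r\times b}$ and coefficients $R_{ij}$. These in turn define $\beta_j\in\mathbb R^b$:
$$\Lambda Z_j=\sum_{i\le j}X_iR_{ij},\qquad\sum_{i\le j}R_{ij}^\top\beta_i=-\theta a_j.\tag{6}$$
Let $\Pi_j$ project onto the orthogonal complement of the columns of $V_1,\dots,V_j$. Define $\hat\Pi_j$ in the same way from $X_1,\dots,X_j$. The answer in round $j$ is
$$V_j+\sum_{i\le j}V_i\big(Z_i^\top\Lambda Z_j-\theta a_ia_j^\top\big)+\Pi_j\sum_{i\le j}Y_iR_{ij}.\tag{7}$$
Note that $X_j$ and $\beta_j$ do not depend on $Y_j$.

We use three laws for the record. In each, $u$ and $w$ are as in Section 3.2, and $\Xi_j,\Gamma_j$ are fresh matrices with independent $\mathcal N(0,1/n)$ entries.

| Law | $a_j$ | $Y_j$ |
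|---|---|---|
| $\mathbb P_1$ | $V_j^\top w$ | $\Gamma_j+w\beta_j^\top$ |
| $\mathbb P_2$ | $V_j^\top w$ | $\Gamma_j+u\beta_j^\top$ |
| $\mathbb P_3$ | fresh, uniform on $[-3,3]^b$ | $\Gamma_j+u\beta_j^\top$ |

Given the past and $a_j$, the matrix $Z_j$ is $\hat\Pi_{j-1}\Xi_j$ plus a fixed matrix. Moreover, $\hat\Pi_{j-1}\Lambda\hat\Pi_{j-1}$ has rank at least $r-q\ge b$. So $R_{jj}$ is almost surely invertible under all three laws, and $\beta_j$ is well defined.

**Lemma 4.1.** *Under $\mathbb P_1$, the vectors $u,w$, the queries and the answers have the same joint law as in the interaction with $N$.*

*Proof.* In the interaction with $N$, put $a_j=V_j^\top w$ and $Z_j=GV_j$, and define $X_j,R_{ij},\beta_j$ by (6). Then
$$NV_j=V_j-\theta wa_j^\top+G^\top\sum_{i\le j}X_iR_{ij}.\tag{8}$$
Condition on $u$ and $w$, and expose $GV_1,G^\top X_1,GV_2,G^\top X_2,\dots$ in this order. By (8), each $V_j$ and $X_j$ is determined by what was exposed before it. At every stage, the restriction of $G$ to the orthogonal complements of the exposed directions is an independent Gaussian matrix. After adding independent Gaussian components in the exposed directions, we obtain fresh $\Xi_j,\Gamma_j$ with
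$$\hat\Pi_{j-1}GV_j=\hat\Pi_{j-1}\Xi_j,\qquad\Pi_jG^\top X_j=\Pi_j\Gamma_j.$$
Put $Y_j=\Gamma_j+w\beta_j^\top$. For $i<j$ we have $X_i^\top GV_j=\Gamma_i^\top V_j=Y_i^\top V_j-\beta_ia_j^\top$, which gives (5).

Apply $\Pi_j$ to (8) and substitute $-\theta a_j^\top=\sum_{i\le j}\beta_i^\top R_{ij}$. This gives $\Pi_jNV_j=\Pi_j\sum_{i\le j}Y_iR_{ij}$. Finally, $V_i^\top(N-I)V_j=Z_i^\top\Lambda Z_j-\theta a_ia_j^\top$. Hence $NV_j$ equals (7). ∎

### 4.2 Polynomial control of the signal strength

Define
$$f_j=a_j-\sum_{i<j}E_{ij}^\top\beta_i.$$
The subscript $\le j$ will denote the vector obtained by stacking the first $j$ rounds. Let $\Xi^{(l)}$ consist of the $\ell$ rows of $[\Xi_1,\dots,\Xi_T]$ at which $\Lambda$ equals $\lambda_l$.

**Lemma 4.2.** *Suppose that every $\Xi^{(l)}$ has smallest singular value at least $\frac12\sqrt{\ell/n}$. Then, for every $j\le T$,*
$$\|\beta_{\le j}\|\le4\sqrt{\rho T}\,n^{0.001}\,\|f_{\le j}\|.$$

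*Proof.* Assemble the first $j$ rounds into block matrices $\Xi,X,R,E$, and drop the subscript $\le j$. Deleting columns does not decrease the smallest singular value of $\Xi^{(l)}$. The matrix $R$ is block upper triangular and invertible, and $E$ is strictly block upper triangular. Thus
$$Q(\lambda):=(R-\lambda E)^{-1}=\sum_{i<j}\lambda^i(R^{-1}E)^iR^{-1}$$
is a matrix polynomial of degree less than $T$.

Equations (5) and (6) give $\Lambda(\Xi+XE)=XR$. On the rows belonging to $\lambda_l$, this reads
$$\Xi^{(l)}Q(\lambda_l)=X^{(l)}/\lambda_l.$$
The right side has norm at most one, so $\|Q(\lambda_l)\|\le2\sqrt{n/\ell}\le4\sqrt{\rho T}$. Apply Lemma A.1 to $\lambda\mapsto x^\top Q(\lambda)y$ for unit vectors $x,y$. We obtain
$$\|Q(-\theta)\|\le4\sqrt{\rho T}\,e^{3T/\sqrt K}\le4\sqrt{\rho T}\,n^{0.001}.$$
By (6), $R^\top\beta=-\theta a=-\theta(E^\top\beta+f)$. Therefore $\beta=-\theta\,Q(-\theta)^\top f$. ∎

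### 4.3 The posterior of the planted vector

Put
$$z_j=\sum_{i\le j}Y_i\beta_i,\qquad\omega_j=n\sigma z_j,\qquad\nu_j=\frac\rho2\|\beta_{\le j}\|^2.$$
Under $\mathbb P_3$, the likelihood of the first $j$ rounds, as a function of $u$, is proportional to
$$\exp\Big(n\langle u,z_j\rangle-\frac n2\|\beta_{\le j}\|^2\|u\|^2\Big).$$
The coordinates of $u$ are therefore independent given these rounds. Coordinate $s$ satisfies
$$\mathbb P_3(u_s=\pm\sigma\mid\text{first $j$ rounds})=\frac{(2\rho)^{-1}e^{\pm\omega_{j,s}-\nu_j}}{1-\rho^{-1}+\rho^{-1}e^{-\nu_j}\cosh\omega_{j,s}}.\tag{9}$$
Let $\hat u_j$ be the mean of this distribution. It is a function of the record, and we use the same function under $\mathbb P_2$. Since $\sigma\omega_j/\rho=z_j$, Taylor expansion of (9) gives
$$\|\omega_j\|_\infty\le n^{-1/4},\ \ \nu_j\le n^{-1/2}\quad\Longrightarrow\quad\|\hat u_j-z_j\|=O(n^{-1/2})\,\|z_j\|.\tag{10}$$

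Under $\mathbb P_2$, the earlier rounds involve $\gamma$ only through directions orthogonal to $V_j$. Given $u$ and those rounds, $a_j$ therefore has law $\mathcal N(V_j^\top u,n^{-8}I)$. Its density on $[-3,3]^b$ is at most $(3n^4)^b$ times the uniform density. All other conditional laws agree under $\mathbb P_2$ and $\mathbb P_3$. Hence every event $\mathcal E$ determined by $u$ and the record satisfies
$$\mathbb P_2\big(\mathcal E,\ \|a_{\le T}\|_\infty\le3\big)\le n^{5q}\,\mathbb P_3(\mathcal E).\tag{11}$$

**Lemma 4.3.** *Under $\mathbb P_2$, with probability $1-O(n^{-2})$,*
$$\|w-u\|\le n^{-3},\qquad\|a_{\le T}\|_\infty\le3,\qquad\|\beta_{\le T}\|\le n^{-1/3},\qquad\|\omega_T\|_\infty\le n^{-1/4}.$$

*Proof.* Each of the following events has $\mathbb P_2$-probability $1-O(n^{-2})$.

1. $\|u\|\le2$ and $\|w-u\|\le n^{-3}$. Consequently $\|a_{\le T}\|_\infty\le3$.
2. The hypothesis of Lemma 4.2 holds.
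3. All entries of the matrices $\Gamma_j$, and of $X_i^\top\Xi_j$ for $i<j$, have absolute value at most $4\sqrt{(\log n)/n}$.
4. $\|V_j^\top(u-\hat u_{j-1})\|_\infty\le4\sigma\sqrt{q\log n}$ for all $j$.

Event 1 follows from Chernoff and Gaussian norm bounds. Event 2 follows from Lemma A.2(a) and (4). Event 3 concerns at most $n^2$ variables of law $\mathcal N(0,1/n)$.

For event 4, first work under $\mathbb P_3$ and condition on the first $j-1$ rounds. Then $V_j$ is fixed, and the coordinates of $u-\hat u_{j-1}$ are independent, centered, and confined to intervals of length $2\sigma$. By Hoeffding's inequality, each of the $q$ query vectors violates the bound with probability at most $2n^{-8q}$. Now apply (11) and event 1.

On these four events, we prove $\|\beta_{\le j}\|\le n^{-1/3}$ by induction on $j$. First suppose that this bound holds for an index $i$. By event 3, the entries of $Y_1,\dots,Y_i$ have absolute value at most $5\sqrt{(\log n)/n}$. Hence
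$$\|z_i\|_\infty\le5\sqrt{(q\log n)/n}\;n^{-1/3}.$$
By (4) and (10), it follows that
$$\|z_i\|\le1,\qquad\|\omega_i\|_\infty\le n^{-1/4},\qquad\nu_i\le n^{-1/2},\qquad\|\hat u_i-z_i\|=O(n^{-1/2}).\tag{12}$$
These statements are trivial for $i=0$.

Now assume the bound for $j-1$, and let $i\le j$. Substituting (5) into the definition of $f_i$ gives
$$f_i=V_i^\top(u-\hat u_{i-1})+V_i^\top(w-u)+V_i^\top(\hat u_{i-1}-z_{i-1})+\|\beta_{\le i-1}\|^2a_i+\sum_{h<i}\Xi_i^\top X_h\beta_h.$$
The entries of the first term are bounded by event 4. Those of the other four terms are bounded, respectively, by
$$n^{-3},\qquad O(n^{-1/2}),\qquad3n^{-2/3},\qquad4\sqrt{(q\log n)/n}\;n^{-1/3}.$$
All four are $O(n^{-1/2})$. Thus $\|f_i\|_\infty\le5\sigma\sqrt{q\log n}$, and $\|f_{\le j}\|\le5q\sqrt{(\rho\log n)/n}$. Lemma 4.2 and (4) give
$$\|\beta_{\le j}\|\le20\,\rho q\sqrt{T\log n}\;n^{0.001-1/2}\le20\sqrt{\log n}\;n^{-0.344}\le n^{-1/3}.$$
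This completes the induction. The bound on $\omega_T$ is part of (12). ∎

*Proof of Lemma 3.3.* Under $\mathbb P_3$, condition on the whole record, which fixes $\mathcal S$. If $\|\omega_T\|_\infty\le n^{-1/4}$, then by (9) the indices belong to $J$ independently, each with probability at most $2/\rho$. Lemma 3.1, inequality (11) and Lemma 4.3 give
$$\mathbb P_2(\mathcal S\ \rho\text{-locates }J)\le O(n^{-2})+2n^{5q}e^{-n/(72\rho)}=O(n^{-2}).$$

It remains to compare $\mathbb P_2$ with $\mathbb P_1$. Couple them round by round, with the same $u$ and $w$. While the records agree, use the same $\Xi_j$, so that $a_j$ and $\beta_j$ also agree. The two conditional laws of $Y_j$ are then at total variation distance at most $\sqrt n\,\|w-u\|\,\|\beta_j\|$. This is at most $n^{-5/2}$ as long as the bounds of Lemma 4.3 hold. So the records agree in all $T$ rounds except with probability $O(n^{-2})$. Lemma 4.1 completes the proof. ∎

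## 5 A subspace that attains the bound

The constraint $D\preceq\kappa^\star M$ concerns small eigenvalues and is expensive to test. The constraint $M\preceq D$ is cheap to test. We use only the latter to compute a diagonal that can greatly exceed $d^\star$ on only a few coordinates. The subspace then supplies the freedom to correct those coordinates.

### 5.1 A proportionally fair diagonal

We seek $\bar D\succeq M$ such that $\sum_i\bar d_i/d_i=O(n)$ for every diagonal $D\succeq M$. This is approximate proportional fairness [13] in the variables $1/d_i$. The iteration below is a Ruiz-type equilibration [18] of a high power of the scaled matrix. Its telescoping and averaging analysis follows the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [6].

**Algorithm 1.** Let $p=2\lceil\frac12\log_2n\rceil$, $T_0=p\lceil\log_2(2n)\rceil$ and $s=\lceil C\log n\rceil$. Start from $d^0=n\operatorname{diag}(M)$. For $t=0,\dots,T_0-1$:

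1. Let $A_t=D_t^{-1/2}MD_t^{-1/2}$, where $D_t$ has diagonal $d^t$. Draw independent standard Gaussian vectors $g_1,\dots,g_s$.
2. Compute $\tilde\alpha_{t,i}=\frac3{2s}\sum_{l=1}^s(A_t^{p/2}g_l)_i^2$ for all $i$.
3. Set $d_i^{t+1}=d_i^t\,\tilde\alpha_{t,i}^{1/p}$ for all $i$.

Return $\bar d_i=2T_0\big/\sum_{t<T_0}(1/d_i^t)$.

The algorithm uses $O(\log^3n)$ rounds of $O(\log n)$ products.

**Lemma 5.1.** *For $n\ge2$, with probability at least $1-1/(2n)$, we have $M\preceq\bar D$ and*
$$\sum_i\bar d_i/d_i\le8n\qquad\text{for every diagonal }D\succeq M.$$

*Proof.* Let $\alpha_{t,i}=(A_t^p)_{ii}$. Given the past, $\tilde\alpha_{t,i}/\alpha_{t,i}$ has the law of $\frac3{2s}\chi_s^2$. With the stated probability, all these ratios lie in $[1,2]$. Assume that they do.

Since $A_0\preceq I$, we have $\operatorname{tr}A_0^p\le n$. The Lieb–Thirring inequality (Lemma A.2(c)) gives
$$\operatorname{tr}A_{t+1}^p\le\sum_i\alpha_{t,i}/\tilde\alpha_{t,i}\le n.$$
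For every $t\le T_0$, it follows that $\|A_t\|\le n^{1/p}\le2$ and, by the power mean inequality, $\operatorname{tr}A_t^{p-1}\le n$. In particular $D_t^{-1}\preceq2M^{-1}$. Averaging over $t$ gives $M\preceq\bar D$.

Since $M\preceq2D_{T_0}$, we have $d_i^{T_0}\ge M_{ii}/2$. Therefore
$$\prod_{t<T_0}\tilde\alpha_{t,i}=(d_i^{T_0}/d_i^0)^p\ge(2n)^{-p}\ge2^{-T_0}.$$
The geometric mean of $\alpha_{t,i}$ over $t<T_0$ is thus at least $1/4$. The inequalities between harmonic, geometric and arithmetic means give
$$\bar d_i\le\frac8{T_0}\sum_{t<T_0}\alpha_{t,i}\,d_i^t.$$
Let $D\succeq M$ be diagonal and put $F=D_tD^{-1}$. Then $A_t\preceq F^{-1}$, so $A_t^{1/2}FA_t^{1/2}\preceq I$. Hence
$$\sum_i\alpha_{t,i}\,d_i^t/d_i=\operatorname{tr}(A_t^pF)\le\operatorname{tr}A_t^{p-1}\le n.$$
Combining the last two displays proves the lemma. ∎

### 5.2 Correction by a random partition

Assign each index independently and uniformly to one of $k-1$ buckets $B_1,\dots,B_{k-1}$, and set
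$$\mathcal S=\operatorname{span}\{\operatorname{diag}(M),\ \bar d\circ\mathbf 1_{B_1},\dots,\bar d\circ\mathbf 1_{B_{k-1}}\}.\tag{13}$$
For $k=1$, keep only $\operatorname{diag}(M)$.

**Theorem 5.1.** *For $n\ge2$, $1\le k\le n$ and every positive definite $M$, the subspace (13) is built from $\operatorname{diag}(M)$ and $O(\log^4n)$ products. With probability at least $1-1/n$, it satisfies*
$$\kappa_{\mathcal S}\le C\kappa^\star\min\Big\{\kappa^\star,\ \frac nk+\log n\Big\}.$$

*Proof.* Inequality (2) gives the first term of the minimum and settles $k=1$. Let $k\ge2$, and condition on the event of Lemma 5.1. The numbers $y_j=\bar d_j/d_j^\star$ sum to at most $8n$. Let $W(i)$ be the sum of $y_j$ over the bucket containing $i$, and define
$$d_i=M_{ii}+\bar d_i/W(i).$$
Then $d\in\mathcal S$. Since $W(i)\ge y_i$, we have $d_i\le2d_i^\star$, and so $D\preceq2\kappa^\star M$.

For the other direction, write $W(i)=y_i+W^-(i)+W^+(i)$, where the last two terms collect the indices $j<i$ and $j>i$. Put $\xi_i^\pm=\min\{1/M_{ii},\,W^\pm(i)/\bar d_i\}$. Then
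$$\frac1{d_i}\le\frac1{d_i^\star}+\xi_i^-+\xi_i^+.$$
Reveal the buckets of $1,\dots,n$ in order, and let $H_i=\xi_i^-m_im_i^\top$. Since $\|m_i\|^2=M_{ii}$, we have $0\preceq H_i\preceq I$. With $v=8n/(k-1)$, we also have $\mathbb E_{i-1}W^-(i)\le v$. By (1) and $M\preceq\bar D$,
$$\sum_i\mathbb E_{i-1}H_i^2\preceq\sum_i\mathbb E_{i-1}H_i\preceq v\sum_im_im_i^\top/\bar d_i\preceq vI.$$
Apply Lemma A.2(d) to $H_i-\mathbb E_{i-1}H_i$ with $t=v+3\log(4n^2)$. It gives $\sum_iH_i\preceq(v+t)I$, except with probability $ne^{-3t/8}\le1/(4n)$. Revealing the buckets in reverse order gives the same bound for $\xi^+$.

By (1), $M\preceq(1+2v+2t)D$. Therefore $\kappa(M,d)\le2(1+2v+2t)\kappa^\star$. ∎

**Corollary 1.** *Let $C\log^4n\le\bar\kappa\le n^{1/50}$ and $1\le k\le n/\log n$. Consider basis procedures within the budget of Theorem 3.2. The best ratio $\kappa_{\mathcal S}/\kappa^\star$ that such a procedure can guarantee with probability at least $1/2$ on every matrix with $\kappa^\star\le\bar\kappa$ is*
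$$\Theta\big(\min\{\bar\kappa,\ n/k\}\big).$$

*Proof.* In this range Algorithm 1 fits the budget and $\log n\le n/k$. Apply Theorems 3.2 and 5.1. ∎

**Remark 1.** Theorem 5.1 bounds the cost of building the basis. It does not bound the cost of solving (S), which grows with $k$.

**Remark 2.** Some budget is necessary in Theorem 3.2, since [12] attains a constant ratio with $k=1$ and $\tilde O(\bar\kappa^{1.5})$ products. We have not optimized the constants or the exponent $1/50$, and the proof needs very large $n$.

## 6 Conclusion

In the range of Corollary 1, a cheaply built subspace of dimension $k$ has worst-case ratio $\Theta(\min\{\bar\kappa,n/k\})$. Polylogarithmically many products attain this ratio, and raising the budget to $10^{-5}\sqrt{\bar\kappa}\log n$ rounds of parallel products improves it by at most a constant factor. A guarantee for small bases that beats Jacobi's must therefore use more rounds, much larger batches, or further information about the matrix. We leave open whether the additive $\log n$ in Theorem 5.1 can be removed, and whether the lower bound holds for sparse matrices.

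## Appendix A Auxiliary results

**Lemma A.1.** *Let $K\ge9$. If a real polynomial $\phi$ of degree at most $T$ satisfies $|\phi(\lambda_l)|\le1$ for $l=0,\dots,T$, then $|\phi(-\theta)|\le e^{3T/\sqrt K}$.*

*Proof.* Map $[1,K]$ affinely onto $[-1,1]$. The point $-\theta$ goes to some $x$ with $1\le|x|\le1+4/(K-1)$. The values at $x$ of the Lagrange basis polynomials alternate in sign, as do the values of the degree-$T$ Chebyshev polynomial at the nodes. Hence $|\phi(-\theta)|\le\cosh(T\operatorname{arccosh}|x|)$. Finally, $\operatorname{arccosh}|x|\le\sqrt{8/(K-1)}\le3/\sqrt K$. ∎

**Lemma A.2.** *The following bounds are known.*

(a) [23] *For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$.*

(b) [15] *If $g_1,\dots,g_r$ are independent standard Gaussians and $0\le\alpha_i\le K$, then $|\sum_i\alpha_i(g_i^2-1)|\le2K(\sqrt{rt}+t)$ with probability at least $1-2e^{-t}$.*

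(c) [16] *For $A,F\succeq0$ and $p\ge1$, $\operatorname{tr}\big[(F^{1/2}AF^{1/2})^p\big]\le\operatorname{tr}(A^pF^p)$.*

(d) [21] *Let $\Delta_i$ be symmetric $n\times n$ martingale differences with $\Delta_i\preceq I$ and $\sum_i\mathbb E_{i-1}\Delta_i^2\preceq vI$ almost surely. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\Delta_i\Big)\ge t\Big)\le n\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

## Appendix B Proofs of results in Section 3

### B.1 Proof of Lemma 3.1

The event is increasing in $J$, so we may assume that every inclusion probability equals $\pi=2/\rho\le1/4$. Put $t=n/(2\rho)=\pi n/4$. Each $L(d)$ is the set where a member of $\mathcal S+\mathbb R\mathbf 1$ is negative. The family $\{L(d):d\in\mathcal S\}$ therefore has VC dimension at most $k+1$.

Draw a set $U$ with inclusion probability $2\pi$, and split it by fair coins into $J$ and $J'$. Given $J$, each other index lies in $J'$ with probability at most $2\pi$. If $J$ is located, fix a witness $L$. Then $\mathbb E[\,|L\cap J'|\mid J\,]\le2\pi n/32=t/4$, so $|L\cap J'|\le t/2$ with conditional probability at least $1/2$. The probability of locating $J$ is thus at most twice the probability that some set $L\cap U$ has more than $t$ elements, at least two thirds of them in $J$.

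Given $U$, each such set has this property with probability at most $e^{-t/18}$, by Hoeffding's inequality. By the Sauer–Shelah lemma, the expected number of distinct sets $L\cap U$ is at most
$$\mathbb E\sum_{j\le k+1}\binom{|U|}j\le\sum_{j\le k+1}\frac{(2\pi n)^j}{j!}\le\Big(\frac{8et}{k+1}\Big)^{k+1}\le e^{t/36}.$$
The last step uses $k+1\le t/500$. The probability of locating $J$ is therefore at most $2e^{-t/36}$. ∎

### B.2 Proof of Lemma 3.2

Let $G_J$ consist of the columns of $G$ indexed by $J$, and let $\tilde u$ be the projection of $u$ onto $\ker G$. With probability $1-O(n^{-2})$, the following hold.

1. $\big||J|-n/\rho\big|\le n/\rho^2$ and $\|w-u\|\le n^{-3}$.
2. $\|G\|\le3$ and $\|G_J\|\le4/\sqrt\rho$.
3. $\|u-\tilde u\|^2\le2/\rho$.
4. $\|P_g(G^\top\Lambda G-(\mu-1)I)P_g\|=O(\rho^{-3/2})$ for every group $g$.

Item 1 follows from Chernoff and Gaussian norm bounds, and item 2 from Lemma A.2(a). For item 3, the row space of $G$ is uniformly random. So $\|u-\tilde u\|^2/\|u\|^2$ has the law of $\chi_r^2/(\chi_r^2+\chi_{n-r}^2)$, with independent terms, and Lemma A.2(b) applies.

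For item 4, put $n'=2n/m$. Apply Lemma A.2(b) with $t=3n'$ at each point of a $1/4$-net of the unit sphere of the group. The net has at most $9^{n'}$ points, and passing from it to the operator norm costs a factor 2. The resulting bound is
$$O\big(K(\sqrt{rn'}+n')/n\big)=O(K^{-1}\rho^{-1/2}+K^{-3})=O(\rho^{-3/2}).$$

**Reduction to a simpler matrix.** Let $N_0=I-\theta uu^\top+G^\top\Lambda G$. Item 1 gives $|\|u\|^2-1|\le1/\rho$, and hence
$$N_0\succeq I-\theta uu^\top\succeq I/\rho.$$
The matrices $\mu M$ and $N$ differ only in their diagonal blocks. Using items 1 and 4 and $\|P_gu\|^2\le2\rho/m$, we get $\|\mu M-N_0\|=O(\rho^{-3/2})\le1/(2\rho)$. Thus $\frac12N_0\preceq\mu M\preceq\frac32N_0$. In particular, $M$ is positive definite, and $\kappa(M,d)$ is within a factor 3 of $\kappa(N_0,d)$ for every $d>0$.

**A good preconditioner exists.** Take $d_i=K/\rho$ on $J$ and $d_i=K$ elsewhere. Since $u$ is supported on $J$, we have $D\preceq K(I-\theta uu^\top)\preceq KN_0$. By item 2 and $\rho\le K$, every $x$ satisfies
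$$x^\top N_0x\le\|x\|^2+\frac{32K}\rho\|x_J\|^2+18K\|x_{J^c}\|^2\le33\,x^\top Dx.$$
Hence $\kappa^\star\le99K\le\bar\kappa$.

**Preconditioners that miss $J$ are bad.** Let $d>0$ satisfy $|L(d)\cap J|\le n/(2\rho)$, and put $\tau=\tau(d)$. The Chebyshev points have mean $(K+1)/2$, so $\mu-1\ge rK/(2n)\ge1/4$. By item 4, every diagonal entry of $G^\top\Lambda G$ is at least $rK/(4n)$. This matrix has rank at most $r$, so
$$\lambda_{\max}(D^{-1/2}N_0D^{-1/2})\ge\frac{\operatorname{tr}(D^{-1}G^\top\Lambda G)}r\ge\frac K{4n}\sum_i\frac1{d_i}\ge\frac K{128\tau}.$$

To bound the smallest eigenvalue, use $\tilde u$ as a test vector. We have $G\tilde u=0$ and $\langle u,\tilde u\rangle=\|\tilde u\|^2\in[1-3/\rho,\,1+1/\rho]$. Therefore
$$\tilde u^\top N_0\tilde u=\|\tilde u\|^2(1-\theta\|\tilde u\|^2)\le6/\rho.$$
By item 3, at most $8n/\rho^2$ indices in $J$ have $|\tilde u_i|<\sigma/2$. So at least $n/(2\rho)-9n/\rho^2\ge n/(4\rho)$ indices satisfy both $d_i\ge\tau$ and $|\tilde u_i|\ge\sigma/2$. It follows that $\tilde u^\top D\tilde u\ge\tau/16$, and
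$$\lambda_{\min}(D^{-1/2}N_0D^{-1/2})\le\frac{96}{\rho\tau}.$$
We conclude that $\kappa(M,d)\ge K\rho/(3\cdot128\cdot96)\ge K\rho/40000$. ∎
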